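# How Well Greed Works: Matching Bounds for Large-Sample Kaczmarz-Motzkin on Strong Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddock and Ma bounded the progress of one Sampling Kaczmarz-Motzkin (SKM) iteration by the dynamic range of the residual, and studied this quantity for incidence matrices. We determine how far their analysis can be improved over many iterations for large samples on strong expanders. Consider a regular graph on $n$ vertices whose nontrivial normalized eigenvalues have magnitude at most $\theta$, and samples of size at least $\beta$. For $C(\theta^2+1/\beta)^{1/6}\le\varepsilon\le1$, reducing the expected squared error by the factor $\varepsilon$ takes $\frac n6\log_2(1/\varepsilon)+O(n)$ iterations in the worst case. As $\varepsilon\to0$ within this range, the speedup over Randomized Kaczmarz tends to $6\ln2\approx4.16$. Iterating a worst-case one-step bound certifies a speedup of at most $2$. On the complete graph, $6\ln 2$ is also the limiting long-run speedup when $\beta/n\to\infty$. For Motzkin's method on the complete graph, almost every initial vector attains the worst-case rate if $n=3\cdot2^j$, and almost every initial vector reaches the exact solution in finitely many steps if $n=2^j$.

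## 1 Introduction

A Kaczmarz method solves a consistent linear system with $m$ equations by projecting onto one equation at a time. Randomized Kaczmarz (RK) [1] picks the equation at random, and Motzkin's method (MM) [2] picks the one with the largest residual. SKM [3] picks the largest residual in a uniform sample of $\beta$ equations. Haddock and Ma [4] proved a bound for SKM that reflects the sample size, and they allowed this size to vary. Their bound depends on the current residual. To learn what greed gains over a whole run, one must therefore know which residuals the method produces.

We study this question for the deterministic systems considered in [4]. Let $Q$ be the incidence matrix of a connected $d$-regular simple graph with $n\ge3$ vertices and $m=dn/2$ edges. The system $Qx=0$ encodes average consensus. Projecting onto the equation of an edge $\{i,j\}$ replaces the entries $x^{(i)}$ and $x^{(j)}$ by their average, so RK is a form of randomized gossip [5].

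We call $|x^{(i)}-x^{(j)}|$ the *gap* of the edge. The mean $\bar x$ is conserved, and the error of the $k$th iterate is $e_k=x_k-\bar x\mathbf 1$. If $g_k$ is the gap of the edge selected at $x_k$, then
$$\|e_{k+1}\|^2=\|e_k\|^2-g_k^2/2. \tag{1}$$
Unmarked norms are Euclidean, and $c,C$ denote positive absolute constants whose values may change.

Throughout, SKM samples edges uniformly without replacement. **Each sample may have any size between $\beta$ and $m$, chosen from the past**, and ties may be broken arbitrarily. Let $\theta$ be the largest magnitude of an eigenvalue of the adjacency matrix on $\mathbf 1^\perp$, divided by $d$, and put
$$\omega=\theta^2+1/\beta .$$
Our main result is informative when $\omega$ is small. The complete graph $K_n$ has $\theta=1/(n-1)$, so $\omega\le2/\beta$. Large random $d$-regular graphs have $\omega=O(1/d+1/\beta)$ with high probability [6], so graphs of large constant degree are covered as well.

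## 2 Previous Results

Since $Q^\top Q$ is the graph Laplacian, (1) shows that RK satisfies
$$\Big(1-\frac{1+\theta}n\Big)^k\|e_0\|^2\le\mathbb E\|e_k\|^2\le\Big(1-\frac{1-\theta}n\Big)^k\|e_0\|^2 . \tag{2}$$
The analysis in [3] gives SKM the same upper bound. For a sample of size $\beta$, Haddock and Ma [4] prove
$$\mathbb E\big[\|e_{k+1}\|^2\mid x_k\big]\le\Big(1-\frac{\beta\,\sigma_{\min}^2(Q)}{\gamma(x_k)\|Q\|_F^2}\Big)\|e_k\|^2,\qquad \gamma(x)=\frac{\sum_{|\tau|=\beta}\|Q_\tau x\|^2}{\sum_{|\tau|=\beta}\|Q_\tau x\|_\infty^2}. \tag{3}$$
Here $\sigma_{\min}$ is the smallest nonzero singular value and $\gamma\in[1,\beta]$ is the *dynamic range*. This leaves room for any speedup between $1$ and $\beta$.

One-step estimates are also known for MM [7], for greedy gossip rules [8, 9], and for greedy two-coordinate descent [10]. For MM on $K_n$, the results of [7, 10] give the contraction factor $1-2/n$. No worst-case one-step bound on $\|e_k\|^2$ can do better when $n$ is even, on any graph: by (1), a balanced $\pm1$ vector loses at most a fraction $2/n$ of its squared norm.

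On $K_n$, MM averages the largest and smallest entries. McKay asked about repeatedly averaging the two farthest of $n$ points in a disk. Moulton [11] announced sharp asymptotic bounds on the diameter for that process in a general Euclidean space. We have seen only his abstract, which states no rates. Proposition 1 below is a one-dimensional statement of this kind and may overlap with that work, so we claim no priority for it. Our contributions concern sampled selection, sparse graphs and generic initial vectors.

Let $T(\varepsilon)$ be the least $k$ such that $\mathbb E\|e_k\|^2\le\varepsilon\|e_0\|^2$ for every $x_0$. The following is a consequence of our main theorem.

**Corollary 1.** *SKM has the following properties, with absolute constants.*

*(a) If $C\omega^{1/6}\le\varepsilon\le1$, then*
$$T(\varepsilon)=\frac{n\ln(1/\varepsilon)}{6\ln2}+O(n).$$

*(b) If $\omega\le1/2$, then for every $x_0$ and every $k$,*
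$$\mathbb E\|e_k\|^2\le C\exp\Big(-\Big(6\ln2-\frac{C}{\ln(1/\omega)}\Big)\frac kn\Big)\|e_0\|^2 .$$

By (2), RK needs $(1+O(\theta))\,n\ln(1/\varepsilon)+O(1)$ iterations when $\theta$ is small. Within the range of part (a), the speedup therefore tends to $6\ln2$ as $\varepsilon\to0$. Enlarging the samples further, even adaptively, saves only $O(n)$ iterations. Table 1 compares the bounds on $K_n$, where Section 4 also gives lower bounds at arbitrary accuracy.

| | Previous uniform guarantee | Upper bound here | Lower bound here |
|---|---|---|---|
| SKM, $\beta\ge4$ | $1-\frac1{n-1}$ [3, 4] | $e^{-(6\ln2-C/\ln\beta)/n}$ | $e^{-(6\ln2+Cn/\beta)/n}$ |
| MM | $1-\frac2n$ [7, 10] | $64^{-1/n}$ | $4^{-1/\lfloor n/3\rfloor}$ |

*Table 1: Worst-case long-run contraction of the expected squared error per iteration on $K_n$. For RK it is exactly $1-\frac1{n-1}$.*

Finite termination has been studied for other selection rules. Shi, Li, Johansson and Johansson [12] show that some fixed sequence of pairwise averages reaches consensus from all inputs exactly when $n$ is a power of two. Chatterjee, Diaconis, Sly and Zhang [13] obtain the same criterion for almost sure termination of RK on $K_n$. The greedy rule fails to terminate on some inputs for every $n\ge3$. Theorem 3 shows that it nevertheless terminates on almost all inputs when $n$ is a power of two.

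## 3 Main Results

Put $q=\lfloor n/3\rfloor$. Let $w$ be any vector with $q$ entries equal to $2$, with $2q$ entries equal to $-1$, and with all remaining entries zero. Its mean is zero and $\|w\|^2=6q$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $k\ge0$, SKM satisfies*
$$\mathbb E\|e_k\|^2\le C\big(64^{-k/n}+\omega^{1/6}\big)\|e_0\|^2\quad\text{for every }x_0, \tag{4}$$
$$\mathbb E\|e_k\|^2\ge \big(c\,64^{-k/n}-C\omega^{1/6}\big)\|e_0\|^2\quad\text{for }x_0=w. \tag{5}$$

We first analyze the map that averages the two extreme entries. We then show that, after clipping outliers and permuting the vertices, SKM follows this map.

### 3.1 Averaging the extremes

Let $Mx$ be obtained from $x$ by averaging a largest and a smallest entry. This is well defined up to permutation. Let $R(x)=\max_ix^{(i)}-\min_ix^{(i)}$ be the range of $x$, and let
$$D(x,y)=\min_{\Pi}\|x-\Pi y\|_1,$$
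where $\Pi$ runs over permutation matrices. The minimum is attained by sorting both vectors. On sorted vectors, $M$ is the linear map that averages the first and last entries, which does not increase $\ell^1$ norms. Hence
$$D(Mx,My)\le D(x,y). \tag{6}$$

**Proposition 1.** *For all $x$ and $k$, we have $R(M^kx)\le4\cdot8^{-k/n}R(x)$. Moreover, $M^qw$ is a permutation of $-w/2$.*

*Proof.* We maintain closed intervals $J_1,\dots,J_n$ with three properties: they are totally ordered by inclusion, $J_i$ is centered at the current $i$th entry, and each $J_i$ contains all current entries. Initially, give every $J_i$ the left endpoint $\min_jx^{(j)}-R(x)$. The properties then hold, and $|J_i|\le4R(x)$.

Consider a step at which the entries span an interval $I$ of length $r>0$. Let $J\subseteq J'$ be the intervals of the two entries being averaged. The interval $J$ is centered at one endpoint of $I$ and contains the other, so its radius is at least $r$. The two centers are $r$ apart, so $J'$ has radius at least $2r$. Thus $|J||J'|\ge8r^2$.

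Replace both $J$ and $J'$ by $I$. The three properties persist, and $\prod_i|J_i|$ falls by a factor of at least $8$. Therefore $R(M^kx)^n\le8^{-k}(4R(x))^n$.

Starting from $w$, each of the first $q$ steps averages a $2$ with a $-1$. This leaves $q$ entries equal to $-1$, $2q$ entries equal to $1/2$, and the zeros. ∎

### 3.2 A comparison inequality

SKM need not select two nearly extreme entries, because an outlier paired with a typical entry can have the largest sampled gap. We control such steps with the Moreau envelope of the range.

For a closed interval $I$, let $P_I(t)$ be the point of $I$ nearest to $t$, and let $\psi_I(t)=t-P_I(t)$. Both functions are nondecreasing and 1-Lipschitz, and we apply them to vectors entrywise. For fixed $\lambda>0$, define
$$U(x)=\min_I\Big\{\lambda|I|+\tfrac12\|\psi_I(x)\|^2\Big\}.$$
The objective is convex in the endpoints of $I$, and the first-order conditions give the following minimizer $I(x)$. If $\|x-\bar x\mathbf1\|_1\le2\lambda$, then $I(x)=\{\bar x\}$. Otherwise $I(x)=[l,u]$, where $l<\bar x<u$ and
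$$\sum_i(x^{(i)}-u)_+=\sum_i(l-x^{(i)})_+=\lambda. \tag{7}$$
In both cases,
$$\|\psi_{I(x)}(x)\|_1=\min\{2\lambda,\|x-\bar x\mathbf1\|_1\}. \tag{8}$$
Averaging two entries does not increase $\sum_if(x^{(i)})$ for any convex $f$. It can therefore only shrink $I(x)$ under inclusion, and it does not increase (8).

**Proposition 2.** *Let $x_0,x_1,\dots$ be produced by any sequence of pairwise averages, with gaps $g_0,g_1,\dots$. Put $I_k=I(x_k)$ and $z_k=P_{I_k}(x_k)$. Then $U(x_k)$ is nonincreasing, and*
$$D(z_k,M^kz_0)\le8\sqrt{k\,U(x_0)}+2\sum_{j<k}(|I_j|-g_j)_+ .$$

*Proof.* Fix a step $j$. Write $I_j=[l,u]$, $P=P_{I_j}$ and $\psi=\psi_{I_j}$. Let $a\le b$ be the averaged values and $\mu$ their midpoint. Put
$$\delta_j=\psi(b)-\psi(a)\ge0,\qquad \xi_j=(|I_j|-g_j)_+ .$$

Form $y$ from $z_j$ by replacing the two entries $P(a),P(b)$ with $l,u$. Then
$$s:=\|y-z_j\|_1=(P(a)-l)+(u-P(b))=|I_j|-g_j+\delta_j\le\xi_j+\delta_j .$$
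These two entries are extreme in $y$. They both become $(l+u)/2$ in $My$, and they both equal $P(\mu)$ in $P(x_{j+1})$. All other entries agree. Since $\psi$ is monotone,
$$D(P(x_{j+1}),My)\le|2P(\mu)-l-u|\le|\psi(a)+\psi(b)-2\psi(\mu)|+s\le\delta_j+s .$$
By (6), it follows that $D(P(x_{j+1}),Mz_j)\le\delta_j+2s\le3\delta_j+2\xi_j$.

Next, $I_{j+1}\subseteq I_j$ and the monotonicity of (8) give
$$\begin{aligned}\|z_{j+1}-P(x_{j+1})\|_1&=\|\psi_{I_{j+1}}(x_{j+1})\|_1-\|\psi(x_{j+1})\|_1\\&\le\|\psi(x_j)\|_1-\|\psi(x_{j+1})\|_1\\&=|\psi(a)|+|\psi(b)|-2|\psi(\mu)|\le\delta_j .\end{aligned}$$
Thus $D(z_{j+1},Mz_j)\le4\delta_j+2\xi_j$. By (6) and the triangle inequality,
$$D(z_k,M^kz_0)\le\sum_{j<k}(4\delta_j+2\xi_j).$$

It remains to bound $\sum_j\delta_j$. The function $f=\psi^2/2$ is convex and has the 1-Lipschitz derivative $\psi$. Hence [14, Theorem 2.1.5]
$$f(t)\ge f(\mu)+\psi(\mu)(t-\mu)+\tfrac12(\psi(t)-\psi(\mu))^2 .$$
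Adding this for $t=a$ and $t=b$ gives $f(a)+f(b)-2f(\mu)\ge\delta_j^2/4$. Using $I_j$ as a candidate in the definition of $U(x_{j+1})$, we obtain $U(x_{j+1})\le U(x_j)-\delta_j^2/4$. By Cauchy-Schwarz, $\sum_{j<k}\delta_j\le2\sqrt{kU(x_0)}$. ∎

### 3.3 Sampling on an expander

The expander mixing lemma [15, Lemma 2.5] implies that disjoint vertex sets $S,S'$ are joined by at least $d|S||S'|/n-\theta d\sqrt{|S||S'|}$ edges. If $|S||S'|\ge4\theta^2n^2$, this number is at least $m|S||S'|/n^2$. In that case a sample of size at least $\beta$ satisfies
$$\mathbb P(\text{no sampled edge joins }S\text{ to }S')\le\exp(-\beta|S||S'|/n^2). \tag{9}$$

In this subsection we assume $\omega\le\omega_0$, where $\omega_0$ is a sufficiently small absolute constant. We set
$$\eta=\omega^{2/5},\qquad\lambda=\eta n .$$

**Proposition 3.** *If $U(x_0)\le5\lambda$ and $k\le n\ln(1/\omega)$, then the clipped SKM iterates satisfy*
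$$\mathbb E\,D(z_k,M^kz_0)\le Cn\,\omega^{1/6}.$$

*Proof.* For every $j$ we have $U(x_j)\le5\lambda$, so
$$|I_j|\le5,\qquad\|x_j-z_j\|^2\le10\lambda. \tag{10}$$
Suppose $|I_j|>0$. By (7), (10) and Cauchy-Schwarz, at least $\lambda^2/(10\lambda)=\eta n/10$ entries lie above $I_j$. The same holds below $I_j$. If an edge between these two sets is sampled, then $g_j\ge|I_j|$.

Since $\eta/10\ge2\sqrt\omega\ge2\theta$, inequality (9) applies. Conditionally on the past, $g_j<|I_j|$ has probability at most $\exp(-\beta\eta^2/100)\le\exp(-\omega^{-1/5}/100)$. Proposition 2 now gives
$$\mathbb E\,D(z_k,M^kz_0)\le8\sqrt{5\eta nk}+10k\exp(-\omega^{-1/5}/100)\le Cn\,\omega^{1/6}.\qquad∎$$

To treat arbitrary initial vectors, we relate $U$ to the progress of one step. Let $g$ be the largest gap of $x$ in a uniform sample of exactly $\beta$ edges, and put $F(x)=\mathbb Eg^2$. Up to the factor $\binom m\beta$, this is the denominator of the dynamic range. It vanishes only for constant $x$.

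**Proposition 4.** *If $F(x)=1$, then $U(x)\le5\lambda$.*

*Proof.* Let $\nu$ be a median of the entries, and let $I=[\nu-2,\nu+2]$. Suppose that at least $8\omega n$ entries lie above $I$. Apply (9) to these entries and to the at least $n/2$ entries that are at most $\nu$. We get $\mathbb P(g>2)\ge1-e^{-4}$, which contradicts $\mathbb Eg^2=1$. The same argument applies below $I$.

Hence $v=\psi_I(x)$ has at most $16\omega n$ nonzero entries. The set $B$ of edges meeting its support has $|B|\le32\omega m$. The spectral gap and Cauchy-Schwarz give
$$\|Qv\|^2\ge d(1-\theta)\Big(\|v\|^2-\frac{(\mathbf1^\top v)^2}n\Big)\ge d(1-\theta)(1-16\omega)\|v\|^2\ge\frac d2\|v\|^2 .$$
Also $\|Qv\|^2\le\|Q_Bx\|^2$, because $\psi_I$ is 1-Lipschitz.

Let $N(t)\le32\omega m$ count the edges of $B$ whose squared gap in $x$ exceeds $t$. Since $\beta\ge1/\omega$,
$$\mathbb P(g^2>t)\ge1-e^{-\beta N(t)/m}\ge1-e^{-N(t)/(32\omega m)}\ge\frac{N(t)}{64\omega m}.$$
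Integrating over $t\ge0$ gives $\|Q_Bx\|^2\le64\omega m$, and so $\|v\|^2\le64\omega n$. Therefore $U(x)\le4\lambda+32\omega n\le5\lambda$. ∎

### 3.4 Proofs of the main bounds

*Proof of Theorem 1.* If $\omega>\omega_0$, both inequalities are trivial for large $C$. Assume $\omega\le\omega_0$.

**Upper bound.** We first show that, for all $x_0$ and $k$,
$$\mathbb E\|e_k\|^2\le Cn\big(64^{-k/n}+\omega^{1/6}\big)F(x_0). \tag{11}$$
We may rescale so that $F(x_0)=1$. Propositions 3 and 4 then apply. Take $k\le n\ln(1/\omega)$, and let $y$ be the permutation of $M^kz_0$ closest to $z_k$ in $\ell^1$.

Both $y$ and $z_k$ have entries in $I_0$, so (10) gives $\|z_k-y\|^2\le5D(z_k,M^kz_0)$. By Proposition 1, the squared distance from $y$ to the constant vectors is at most $nR(y)^2/4\le100n\,64^{-k/n}$. Since $\|e_k\|$ is the distance from $x_k$ to the constant vectors,
$$\|e_k\|^2\le3\big(10\eta n+5D(z_k,M^kz_0)+100n\,64^{-k/n}\big).$$
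Proposition 3 gives (11) for these $k$. At $k=\lfloor n\ln(1/\omega)\rfloor$ we have $64^{-k/n}\le4\omega^4$. The error is nonincreasing, so (11) extends to all larger $k$.

A uniform sample of size at least $\beta$ contains a uniform sample of size $\beta$. By (1),
$$\sum_{j<n}\mathbb EF(x_j)\le\sum_{j<n}\mathbb Eg_j^2\le2\|e_0\|^2 .$$
Choose $j<n$ with $n\,\mathbb EF(x_j)\le2\|e_0\|^2$. For $k\ge n$, apply (11) conditionally to the $k-j$ steps that start at $x_j$. Since $64^{j/n}\le64$, this proves (4). For $k<n$, (4) is trivial once $C\ge64$.

**Lower bound.** Let $x_0=w$, so that $e_k=x_k$ and $U(x_0)\le3\lambda$. For $k>n\ln(1/\omega)$ the right side of (5) is negative, provided $c\le C$. Take $k\le n\ln(1/\omega)$.

By (8), clipping moves a vector by at most $2\lambda$ in $\ell^1$. Together with (6) and Proposition 3, this gives
$$\mathbb E\,D(x_k,M^kw)\le4\lambda+Cn\,\omega^{1/6}\le Cn\,\omega^{1/6}.$$
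The $\ell^1$ norm is nonincreasing under $M$, so Proposition 1 gives $\|M^kw\|_1\ge4q\,2^{-\lceil k/q\rceil}$. Since $\omega\ge1/m\ge n^{-2}$, we have $k\le2n\ln n$, and therefore
$$\frac kq\le\frac{3k}{n-2}\le\frac{3k}n+\frac{12\ln n}{n-2}\le\frac{3k}n+14 .$$
It follows that $\mathbb E\|x_k\|_1\ge n(c\,8^{-k/n}-C\omega^{1/6})$. Using $(a-b)_+^2\ge a^2/2-b^2$ for $a,b\ge0$, we obtain
$$\mathbb E\|e_k\|^2\ge\frac{(\mathbb E\|x_k\|_1)^2}n\ge n\Big(\frac{c^2}2\,64^{-k/n}-C^2\omega^{1/3}\Big).$$
As $\|w\|^2\le2n$, this implies (5). ∎

*Proof of Corollary 1.* Let $c,C$ be the constants of Theorem 1, and suppose $\varepsilon\ge2C\omega^{1/6}$. By (4), the condition $C\,64^{-k/n}\le\varepsilon/2$ is sufficient for $k\ge T(\varepsilon)$. By (5), the condition $c\,64^{-k/n}\le2\varepsilon$ is necessary. This proves (a).

For (b), put $K=\lceil\frac n{36}\log_2(1/\omega)\rceil$. For $k\le K$ we have $\omega^{1/6}\le4\cdot64^{-k/n}$, so the factor in (4) is at most $5C\,64^{-k/n}$. Applying this conditionally to successive blocks of $K$ steps gives
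$$\mathbb E\|e_k\|^2\le(5C)^{1+k/K}\,64^{-k/n}\|e_0\|^2$$
for every $k$, which is (b). ∎

**Remark 1.** (Scope of the bounds) The constants and the exponent $1/6$ are not optimized, and $\omega_0$ is very small. Theorem 1 describes the regime $\omega\to0$, uniformly in $n$. Its lower bound says nothing about tolerances far below $\omega^{1/6}$.

## 4 Analysis of the Complete Graph

On $K_n$, all nonzero singular values of $Q$ are equal. The Haddock-Ma bound (3) is then an identity:
$$\mathbb E\big[\|e_{k+1}\|^2\mid x_k\big]=\Big(1-\frac{\beta}{(n-1)\gamma(x_k)}\Big)\|e_k\|^2 .$$
The results of this section therefore describe the cumulative effect of the dynamic range along a run.

### 4.1 Arbitrary accuracy

Let $W_k$ be the supremum of $\mathbb E\|e_k\|^2/\|e_0\|^2$ over nonconstant $x_0$.

**Theorem 2.** *On $K_n$, MM satisfies*
$$4^{-k/q}\le W_k\le91\cdot64^{-k/n}\qquad\text{for all }k.$$
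*For SKM on $K_n$ with $\beta\ge4$, every limit point of $-\frac nk\ln W_k$ as $k\to\infty$ lies in*
$$\Big[\,6\ln2-\frac C{\ln\beta},\ \ 6\ln2+\frac{Cn}\beta\,\Big].$$

*Proof.* For MM, the gap $g_k=R(x_k)$ is nonincreasing. With $k_0=\lfloor n/4\rfloor$, identity (1) gives $R(x_{k_0})^2\le8\|e_0\|^2/n$. For $k\ge k_0$, Proposition 1 yields
$$\|e_k\|^2\le\frac n4R(x_k)^2\le32\cdot64^{-(k-k_0)/n}\|e_0\|^2\le91\cdot64^{-k/n}\|e_0\|^2 .$$
For $k<k_0$ the last bound is trivial.

From $x_0=w$, we have $\|e_k\|^2/\|e_0\|^2=1-\frac{3k}{4q}\ge4^{-k/q}$ for $0\le k\le q$, by convexity. The pattern repeats every $q$ steps, which proves the lower bound for MM.

For SKM, the left endpoint follows from Corollary 1(b) and $\omega\le2/\beta$. For the right endpoint, start from $w$ and consider the event that SKM makes only MM steps. When $j$ copies of $2$ remain, at least $jq$ edges attain the largest gap. Since $m/q\le2n$, the first $q$ steps are all MM steps with probability at least
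$$\prod_{j\ge1}\big(1-e^{-\beta j/(2n)}\big)\ge\exp\int_0^\infty\ln\big(1-e^{-\beta t/(2n)}\big)\,dt=e^{-\pi^2n/(3\beta)}.$$
Repeating the argument gives $W_{sq}\ge(4e^{4n/\beta})^{-s}$ for all $s$. As $W_k$ is nonincreasing, each limit point is at most $\frac nq(\ln4+4n/\beta)$. Finally, $n/q\le3+10/n$ and $1/n\le n/\beta$. ∎

### 4.2 Generic initial vectors

The vector $w$ is highly structured, so one may ask whether its rate is typical. For MM, the answer depends on the arithmetic of $n$. Call $x_0$ *generic* if its entries are linearly independent over $\mathbb Q$. Almost every vector is generic.

**Theorem 3.** *Run MM on $K_n$, in exact arithmetic, from a generic $x_0$.*

*(a) If $n=3\cdot2^j$, then $\|e_{k+n/3}\|^2=\frac14\|e_k\|^2>0$ for all sufficiently large $k$.*

*(b) If $n=2^j$, then $e_k=0$ for some finite $k$. If $x_0$ is uniform on $[0,1]^n$, then with probability at least $1-1/n$ this happens within $\frac n2(6j)^j=n^{O(\log\log n)}$ steps.*

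*Proof.* Suppose that the two extreme values of a nonconstant iterate have multiplicities $p$ and $p'$. Group the next $\min(p,p')$ steps into a *move*. A move removes at least one of the two values and creates their midpoint with multiplicity $2\min(p,p')$.

By induction, the distinct values present between moves are linearly independent over $\mathbb Q$. In particular, a new midpoint never equals a value already present. Also, no value equals $\bar x$ unless the iterate is constant.

**Claim.** *Let $y$ be a nonconstant iterate between moves. Suppose its multiplicities are all divisible by $h$, where $2h$ divides $n$. Put $\delta=\min_i|y^{(i)}-\bar x|>0$. After any later move that leaves the range below $\delta$, all multiplicities are divisible by $2h$.*

Moves preserve divisibility by $h$, so every value created after $y$ starts with a multiplicity divisible by $2h$. Once the range is below $\delta$, only such values remain.

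The multiplicity of a value changes only when it is used in a move. A used value that survives is still extreme, so it is used again in the next move. Each move leaves at most one of its two values. Hence at most one present value has ever been used, and at most one multiplicity can fail to be divisible by $2h$. The multiplicities sum to $n$, so none fails. This proves the claim.

The range tends to zero by Proposition 1. Applying the claim repeatedly, we reach an iterate whose multiplicities are all divisible by $2^j$. If $n=2^j$, this iterate is constant.

If $n=3\cdot2^j$, no iterate is constant. Indeed, its entries are combinations of the entries of $x_0$ with dyadic coefficients, whereas $\bar x$ has coefficients $1/n$. The multiplicities are thus $(q,q,q)$ or $(q,2q)$, and one move turns the first pattern into the second. The error is then a nonzero multiple of a permutation of $w$, and Proposition 1 gives (a).

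**The time bound in (b).** Ties do not affect the multiset of entries, so we break them by index. Let *epoch* $t\ge1$ consist of the steps made while the range lies in $(2^{-t},2^{1-t}]$. Let $y_t$ be the iterate after this possibly empty epoch, with $y_0=x_0$. The range changes only at the end of a move, so each $y_t$ lies between moves.

A midpoint created in epoch $t$ is within $2^{-t}$ of every later entry, so it is not used again in that epoch. This has three consequences.

- An epoch has at most $n/2$ steps.
- The entries of $y_t$ are combinations of those of $x_0$ with coefficients in $2^{-t}\mathbb Z$.
- The pairs used in epoch $t$ are determined by the signs of $y_{t-1}^{(a)}-y_{t-1}^{(b)}$ and $y_{t-1}^{(a)}-y_{t-1}^{(b)}-2^{-t}$ for $a\ne b$. There are fewer than $2n^2$ such expressions.

By induction on $t$, every axis-parallel segment across the cube splits, apart from finitely many points, into at most $(2n^2)^t$ intervals. On each interval the first $t$ epochs use a fixed sequence of pairs.

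Suppose that $y_t^{(i)}-\bar x\ne0$. The linear form in $x_0$ that represents it has a nonzero coefficient, say in position $l$, and this coefficient has magnitude at least $2^{-t}/n$. On any of the above intervals in direction $l$ where this coefficient is nonzero, the set where $|y_t^{(i)}-\bar x|\le\delta$ has length at most $2\delta n2^t$. Fubini's theorem and a union bound over $i$ and $l$ give
$$\mathbb P\big(0<|y_t^{(i)}-\bar x|\le\delta\text{ for some }i\big)\le2n^3(4n^2)^t\delta .$$

Take $\delta=n^{-5(t+1)}$ and sum over $t\ge0$. Since $n\ge4$, the sum is at most $1/n$. Outside this event, every nonzero entry of every $y_t-\bar x\mathbf1$ exceeds $2^{-5j(t+1)}$ in magnitude.

By the claim, divisibility by a power of two $h<n$ after epoch $t$ then implies divisibility by $2h$ after epoch $t'=5j(t+1)$. As $t'+1\le6j(t+1)$, the iterate is constant after at most $(6j)^j$ epochs. ∎

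**Remark 2.** (Dependence on $n$) For almost every input, MM converges at exactly its worst-case rate on $K_{96}$ and terminates on $K_{128}$. The vector $w$ shows that termination can fail for nongeneric inputs. If $n$ is not a power of two, then for almost every input no sequence of pairwise averages terminates [12].

## 5 Conclusion

For large samples on strong expanders, the worst-case speedup of SKM over RK tends to $6\ln2$ at small tolerances $\varepsilon\ge C\omega^{1/6}$. This is more than twice what a worst-case one-step estimate can certify, and an explicit initial vector shows that no analysis can improve it. On the complete graph, the same constant is the limiting long-run speedup when $\beta/n\to\infty$.

Two questions remain open here. We have no matching lower bound at arbitrarily high accuracy for sparse expanders, or for $K_n$ with $\beta=O(n)$. We also do not know whether the termination time in Theorem 3(b) is polynomial in $n$.

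## References

[1] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.

[2] T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canad. J. Math.* 6, 1954.

[3] J. A. De Loera, J. Haddock and D. Needell. A sampling Kaczmarz-Motzkin algorithm for linear feasibility. *SIAM J. Sci. Comput.* 39, 2017.

[4] J. Haddock and A. Ma. Greed works: An improved analysis of sampling Kaczmarz-Motzkin. arXiv:1912.03544.

[5] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah. Randomized gossip algorithms. *IEEE Trans. Inform. Theory* 52, 2006.

[6] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.

[7] J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. arXiv:1612.07838.

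[8] D. Üstebay, B. Oreshkin, M. Coates and M. Rabbat. Greedy gossip with eavesdropping. arXiv:0909.1830.

[9] A. Verma, M. M. Vasconcelos, U. Mitra and B. Touri. Maximal dissent: A state-dependent way to agree in distributed convex optimization. arXiv:2205.00647.

[10] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169.

[11] D. Moulton. Abstract of a talk in the Probability and Combinatorics seminar, University of Pennsylvania, April 8, 2008. https://www.math.upenn.edu/node/7553.

[12] G. Shi, B. Li, M. Johansson and K. H. Johansson. Finite-time convergent gossiping. arXiv:1206.0992.

[13] S. Chatterjee, P. Diaconis, A. Sly and L. Zhang. A phase transition for repeated averages. arXiv:1911.02756.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

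[15] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
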